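\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,lmodern}
\usepackage[utf8]{inputenc}
\usepackage[textwidth=16cm,textheight=23.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Pac}{\mathcal{P}^{\mathrm{ac}}}
\newcommand{\VR}{V^{\mathcal R}}
\newcommand{\JR}{J^{\mathcal R}}
\newcommand{\Vac}{V^{\mathrm{ac}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
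\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\begin{document}

\title{Randomised mean-field control with discontinuous rewards\\ and non-degenerate idiosyncratic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which value the control randomisation of Denkert, Kharroubi and Pham produces when the rewards are discontinuous. The dynamics are Lipschitz, the idiosyncratic volatility is uniformly elliptic, and both volatilities may be controlled. The rewards have linear growth and are only Borel in time and state. They are lower semicontinuous in the action, in the conditional density at the current position, and in the conditional law, where laws converge both in total variation and in Wasserstein distance. We show that the randomised value is the value of the mean-field problem restricted to the controls whose terminal conditional law is absolutely continuous. For time-homogeneous volatilities, it equals the unrestricted value for all such rewards and all initial data if and only if neither the idiosyncratic covariance nor the common-noise volatility depends on the action. The proof uses optimal transport to show that the conditional laws depend continuously on the control in time-integrated total variation. The terminal time is treated by freezing different parts of the population at different time scales.
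\end{abstract}

\noindent\textbf{Keywords:} Mean-field control with common noise; control randomisation; discontinuous rewards; total variation; optimal transport; singular laws.

\section{Introduction}

Consider a population whose representative member follows
\begin{equation}\label{eq:state}
dX_s=b(s,X_s,m_s,\alpha_s)\,ds+\sigma(s,X_s,m_s,\alpha_s)\,dW_s+\sigma^0(s,X_s,m_s,\alpha_s)\,dB_s,\qquad X_t=\xi .
\end{equation}
Here $W$ is the idiosyncratic noise, $B$ is the common noise and $m_s=\cL(X_s\,|\,\cF^B_s)$. A planner chooses the control $\alpha$ to maximise
\begin{equation}\label{eq:reward}
J(t,\xi,\alpha)\coloneqq\E\Big[g(X_T,m_T)+\int_t^T f(s,X_s,m_s,\alpha_s)\,ds\Big],
\end{equation}
and $V(t,\xi)$ denotes the supremum.

The randomisation method replaces $\alpha$ by a step process driven by a Poisson random measure, and optimises over the intensity of that measure. It goes back to \cite{Bou}, and was developed for controlled diffusions in \cite{KP,FP,BCFP}; see \cite{Fuh} for a survey. Its appeal is that the randomised value $\VR$ is the initial value of a backward stochastic differential equation (BSDE) with constrained jumps. A version for mean-field control without common noise was proposed in \cite{BCP}. Denkert, Kharroubi and Pham \cite{DKP} treat common noise and general initial laws, by taking as marks of the Poisson measure random variables that depend on the idiosyncratic information.

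The identity $V=\VR$ is stated in \cite[Theorem 4.8]{DKP} for all Borel rewards of linear growth. This generality is attractive. It covers digital payoffs, congestion costs that involve the density of $m_s$, and functions of the mass of a region. However, the proof passes to the limit inside $f$ and $g$. This is justified for continuous rewards, and the following example shows that some hypothesis is needed even if both noises are non-degenerate.

\begin{example}\label{ex:var}
Let $t=0$, $T=1$ and $dX_s=\alpha_s\,ds+dW_s+dB_s$, with actions in $[-1,1]$ and $\xi$ uniform on $\{-1,1\}$. Take $g=0$ and
\[
f(s,m)=\1\{\operatorname{Var}(m)=(1+s^2/2)^2+s\}.
\]
The control $\alpha_s=s\xi$ gives $V=1$. Under a control that is constant between finitely many deterministic times, $\operatorname{Var}(m_s)$ is piecewise quadratic in $s$, so the reward is zero. Every randomised reward is an average of rewards of such controls (Lemma \ref{lem:mix}), and hence $\VR=0$.
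\end{example}

This leaves a question which, to our knowledge, has not been considered: what does the randomised problem compute when the rewards are discontinuous? We answer it for uniformly elliptic $\sigma$ and for a class of rewards that contains the three types mentioned above. These rewards have linear growth and are Borel in $(s,x)$. They are lower semicontinuous in the action, in the value of the density at $x$, and in the law for simultaneous convergence in total variation and in $\cW_2$ (Assumption \ref{as:B}). Our first main result, Theorem \ref{thm:main}, is that for $t<T$
\begin{equation}\label{eq:intro}
\VR=\sup\big\{J(t,\xi,\alpha)\;:\;m_T\text{ is absolutely continuous a.s.}\big\},
\end{equation}
whichever Poisson measure is used. Thus the randomisation imposes exactly one hidden constraint, and it acts only at the horizon. If $g$ is lower semicontinuous in the usual sense, the constraint costs nothing, however irregular $f$ is within the class.

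Our second main result, Theorem \ref{thm:gap}, determines when the constraint matters. For time-homogeneous volatilities, $V=\VR$ holds throughout the class if and only if $\sigma\sigma^\top$ and $\sigma^0$ do not depend on the action. For instance, if $dX_s=dW_s+\alpha_s\,dB_s$ with actions $0$ and $1$, there is a Lebesgue-null set whose indicator, used as terminal reward, gives $\VR=0<V$. Singular transition probabilities of uniformly elliptic diffusions were found by Fabes and Kenig \cite{FK}, and this part of our argument is a controlled and conditional relative of their examples.

Formula \eqref{eq:intro} rests on two approximation results. Theorem \ref{thm:tv} says that convergence of the controls in measure implies convergence of the conditional laws in total variation, after integration in time. The available tools do not give this. Krylov's estimate \cite{Kry} yields integrability of unconditional densities, but not their strong convergence. Girsanov's theorem, as used with common noise in \cite{HSS}, cannot change the volatilities. Regularity theory for filtering equations \cite{KryF} and Malliavin calculus \cite{BCPo} need regular coefficients, which arbitrary controls do not provide. We follow instead the maximal covariance between the conditional law and a Gaussian law. The common noise can only increase its expectation, because it acts as a martingale on the state viewed as a function of the idiosyncratic information; this viewpoint is taken from \cite{DKP}. The idiosyncratic noise increases it at a rate given by a Monge--Amp\`ere equation, and we exploit the case of near equality. The combination of Brenier's map with the arithmetic--geometric mean inequality is borrowed from the transport proofs of functional inequalities, in particular \cite{Ser}. Transport costs were differentiated along Euler schemes in \cite{AJK}.

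Theorem \ref{thm:freeze} concerns the horizon, where no integration in time is available. Freezing the control at time $T-h$ may leave oscillations of the density at scale $\sqrt h$. We therefore split the population into many groups and freeze each group at its own scale. The oscillations are then almost orthogonal and average out, in the spirit of the Banach--Saks theorem.

Section \ref{sec:setting} contains the assumptions, and Section \ref{sec:tv} the two approximation results. In Section \ref{sec:rand} we recall the randomised problem and state Theorem \ref{thm:main}. Section \ref{sec:gap} compares $\VR$ with $V$. The two longer proofs are given in the appendices.

\paragraph{Notation} We write $\cP_2$ for the probability measures on $\R^d$ with finite second moment, and $\cW_2$ for the Wasserstein distance. The total variation norm of a measure, or the $L^1$ norm of a function on $\R^d$, is $\|\cdot\|$. The norm of $L^2(\P)$ is $\|\cdot\|_2$. The set $\Pac\subset\cP_2$ of absolutely continuous measures carries the metric $\cW_2(m,m')+\|m-m'\|$, for which it is Polish. We let $p_m(x)$ be the upper limit, as $k\to\infty$, of the mean density of $m$ on the ball with centre $x$ and radius $1/k$, and set $p_m(x)=0$ if this limit is infinite. The map $(m,x)\mapsto p_m(x)$ is Borel, and $p_m$ is a density of the absolutely continuous part of $m$. We fix a smooth even probability density $\eta$ supported in the unit ball and put $\eta_r=r^{-d}\eta(\cdot/r)$.

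\section{Setting}\label{sec:setting}

We use the framework of \cite{DKP}. A complete probability space $(\Omega,\cF,\P)$ carries Brownian motions $W$ and $B$, of dimensions $d_1$ and $d_0$, and a separable $\sigma$-algebra $\cG$. These three objects are independent, and $\cG$ supports a uniform random variable. Put
\[
\cG_s\coloneqq\cG\vee\cF^W_s,\qquad \cF_s\coloneqq\cG_s\vee\cF^B_s,\qquad \cH\coloneqq\cF^B_T .
\]
The action space $A$ is Polish, with a metric $\rho<1$. The set $\cA$ of controls consists of the $A$-valued $(\cF_s)$-predictable processes. Throughout, $t<T$ and $\xi\in L^2(\cG_t;\R^d)$. We equip $\cA$ with the pseudometric $d_\cA(\alpha,\alpha')=\E\int_t^T\rho(\alpha_s,\alpha'_s)\,ds$.

\begin{assumption}\label{as:A}
The coefficients $b,\sigma,\sigma^0$, defined on $[0,T]\times\R^d\times\cP_2\times A$, satisfy the following.
\begin{enumerate}[label=(A\arabic*),nosep]
\item They are continuous.
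\item They are Lipschitz in $(x,m)$ for $|\cdot|+\cW_2$, uniformly in $(s,a)$.
\item They are bounded on the set where $(x,m)=(0,\delta_0)$.
\item There is $\kappa>0$ such that $\sigma\sigma^\top\geq\kappa I$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:B}
The rewards $f,g$ are Borel and satisfy the following.
\begin{enumerate}[label=(B\arabic*),nosep]
\item There is $M$ such that $|f(s,x,m,a)|+|g(x,m)|\leq M(1+|x|+\cW_2(m,\delta_0))$.
\item There are real Borel functions $\tilde f,\tilde g$ such that, for $m\in\Pac$,
\[
f(s,x,m,a)=\tilde f(s,x,m,p_m(x),a),\qquad g(x,m)=\tilde g(x,m,p_m(x)).
\]
For each $(s,x)$, the functions $\tilde f(s,x,\cdot)$ and $\tilde g(x,\cdot)$ are lower semicontinuous on $\Pac\times[0,\infty)\times A$ and on $\Pac\times[0,\infty)$ respectively.
\end{enumerate}
\end{assumption}

Conditions (A1)--(A3) and (B1) are those of \cite{DKP}. Condition (B2) requires no regularity in $(s,x)$, and no monotonicity or concavity in the density. It holds, for example, for $\1_D(x)$, for $\psi(m(D))$ and for $\psi(p_m(x))$, where $D$ is any Borel set and $\psi$ is bounded and lower semicontinuous.

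Under (A1)--(A3), equation \eqref{eq:state} has a unique solution, and $m_s=\cL(X_s\,|\,\cH)$. We use the following standard consequences of the Burkholder--Davis--Gundy and Gronwall inequalities. First,
\begin{equation}\label{eq:moments}
\E\sup_s|X_s|^2\leq C,\qquad \E|X_s-X_r|^2+\E\,\cW_2(m_s,m_r)^2\leq C|s-r| .
\end{equation}
Here and below, $C$ may depend on the coefficients, on $T$ and on a bound for $\|\xi\|_2$, but not on the control. In particular $J(t,\xi,\cdot)$ is bounded. Second, write $(\xi^k,\alpha^k)\to(\xi,\alpha)$ if $\|\xi^k-\xi\|_2+d_\cA(\alpha^k,\alpha)\to0$, and let $X^k,m^k$ be the corresponding states and conditional laws. Then
\begin{equation}\label{eq:stab}
\E\sup_s|X^k_s-X_s|^2\to0,\qquad (b^k_s,\sigma^k_s,\sigma^{0,k}_s)\to(b_s,\sigma_s,\sigma^0_s)\ \text{ in }L^2(ds\otimes\P),
\end{equation}
where $b_s=b(s,X_s,m_s,\alpha_s)$, and similarly for the other coefficients.

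For $0<h\leq T-t$, let $\cA^h$ be the set of controls that are equal on $(T-h,T]$ to a single $\cF_{T-h}$-measurable action. We call the elements of $\cA^\circ\coloneqq\bigcup_h\cA^h$ \emph{frozen}. Besides $V(t,\xi)=\sup_\cA J(t,\xi,\cdot)$, we consider
\[
V^\circ(t,\xi)\coloneqq\sup_{\alpha\in\cA^\circ}J(t,\xi,\alpha),\qquad
\Vac(t,\xi)\coloneqq\sup\{J(t,\xi,\alpha):\alpha\in\cA,\ m_T\in\Pac\text{ a.s.}\}.
\]

\section{Approximating conditional laws in total variation}\label{sec:tv}

Assumption \ref{as:A} is in force in this section. The rewards play no role.

\subsection{Before the horizon}

We begin with a local statement. An It\^o process whose coefficients are close in $L^2$ to those of an idiosyncratic Brownian motion has almost Gaussian conditional laws at most times. No boundedness or ellipticity is required of the coefficients. The proof is in Appendix \ref{app:local}.

\begin{lemma}\label{lem:local}
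Let $W,B$ be Brownian motions on $[0,1]$ and $\cK$ a $\sigma$-algebra, all three independent. Let $\Sigma$ be a $\cK$-measurable $d\times d_1$ matrix with $\Sigma\Sigma^\top=I$. Let $dY_s=\beta_s\,ds+\varsigma_s\,dW_s+\varsigma^0_s\,dB_s$ and $Y_0=0$, where the coefficients are $(\cK\vee\cF^{W,B}_s)$-predictable and
\[
\E\int_0^1\big(|\beta_s|^2+|\varsigma_s-\Sigma|^2+|\varsigma^0_s|^2\big)\,ds\leq\eps^2 .
\]
Then, with a constant $C_d$ that depends only on $d$,
\[
\E\int_0^1\big\|\cL(Y_s\,|\,\cK\vee\cF^B_1)-\cN(0,sI)\big\|\,ds\leq C_d\,\eps^{1/4}.
\]
\end{lemma}

\begin{theorem}\label{thm:tv}
For every control, $m_s\in\Pac$ for $ds\otimes\P$-almost every $(s,\omega)$. If $(\xi^k,\alpha^k)\to(\xi,\alpha)$, then
\[
\E\int_t^T\|m^k_s-m_s\|\,ds\to0 .
\]
\end{theorem}

\begin{proof}
Take a uniform grid $(t_i)$ of $[t,T]$ with mesh $h$. Let $\bar\sigma,\bar\sigma^0$ be equal on $(t_i,t_{i+1}]$ to bounded $\cF_{t_i}$-measurable matrices $\bar\sigma_i,\bar\sigma^0_i$, with $S_i\coloneqq\bar\sigma_i\bar\sigma_i^\top\geq\kappa I$. By (A4) and the density of elementary processes, we can choose the grid and these matrices so that
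\[
e\coloneqq\E\int_t^T\big(h|b_s|^2+|\sigma_s-\bar\sigma_s|^2+|\sigma^0_s-\bar\sigma^0_s|^2\big)\,ds
\]
is as small as we wish. Apply Lemma \ref{lem:local} to
\[
Y_u=(hS_i)^{-1/2}\big(X_{t_i+hu}-X_{t_i}-\bar\sigma^0_i(B_{t_i+hu}-B_{t_i})\big),\qquad u\in[0,1],
\]
with the rescaled increments of $W$ and $B$, with $\cK=\cF_{t_i}$ and with $\Sigma=S_i^{-1/2}\bar\sigma_i$. The corresponding errors $\eps_i$ satisfy $\sum_ih\eps_i^2\leq e/\kappa$. For $s\in(t_i,t_{i+1}]$ put
\[
\mathsf N_s\coloneqq\cN\big(X_{t_i}+\bar\sigma^0_i(B_s-B_{t_i}),\,(s-t_i)S_i\big).
\]
The increments of $B$ after $t_{i+1}$ are independent of $\cF_{t_{i+1}}$. Hence the lemma and Jensen's inequality give
\[
\sum_i\E\int_{t_i}^{t_{i+1}}\|\cL(X_s\,|\,\cF_{t_i}\vee\cH)-\mathsf N_s\|\,ds\leq C_d\sum_ih\eps_i^{1/4}\leq Ce^{1/8}.
\]
Conditioning on $\cH$ contracts the norm, so
\begin{equation}\label{eq:gaussmix}
\E\int_t^T\big\|m_s-\E[\mathsf N_s\,|\,\cH]\big\|\,ds\leq Ce^{1/8}.
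\end{equation}
The measure $\E[\mathsf N_s|\cH]$ has a density. Thus \eqref{eq:gaussmix} bounds the expected integrated mass of the singular part of $m_s$, and this mass is zero.

Now apply \eqref{eq:gaussmix} to $X^k$, keeping the \emph{same} $\bar\sigma$ and $\bar\sigma^0$. The corresponding quantity $e^k$ tends to $e$ by \eqref{eq:stab}. The corresponding Gaussian law $\mathsf N^k_s$ is a translate of $\mathsf N_s$, and
\[
\|\mathsf N^k_s-\mathsf N_s\|\leq\frac{|X^k_{t_i}-X_{t_i}|}{\sqrt{\kappa(s-t_i)}} .
\]
Therefore $\limsup_k\E\int_t^T\|m^k_s-m_s\|\,ds\leq2Ce^{1/8}$, and we let $e\to0$.
\end{proof}

\subsection{At the horizon}

At a fixed time the first assertion of Theorem \ref{thm:tv} can fail, as we shall see in Section \ref{sec:gap}. It does hold for frozen controls. We prove this by a conditional version of the one-step method of \cite{FoP,DR}, and keep track of the dependence on the freezing time.

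\begin{lemma}\label{lem:smooth}
Let $\alpha\in\cA$, $0<h\leq T-t$ and $\Gamma\in\cF_{T-h}$. Suppose there is an $\cF_{T-h}$-measurable action $\bar a$ such that, on $\Gamma$ and for $s\in(T-h,T]$,
\[
(\sigma\sigma^\top,\sigma^0)(s,\cdot,\cdot,\alpha_s)=(\sigma\sigma^\top,\sigma^0)(s,\cdot,\cdot,\bar a).
\]
Then $m^\Gamma\coloneqq\P(\Gamma\cap\{X_T\in\cdot\}\,|\,\cH)$ is a.s.\ absolutely continuous, and
\[
\E\|m^\Gamma-m^\Gamma*\eta_r\|\leq C\Big(\P(\Gamma)\frac r{\sqrt h}+r^{1/3}\Big),\qquad 0<r\leq1 .
\]
\end{lemma}

\begin{proof}
For $0<\eps\leq h$ define
\[
\tilde X\coloneqq X_{T-\eps}+\int_{T-\eps}^T\sigma(s,X_{T-\eps},m_{T-\eps},\alpha_s)\,dW_s+\int_{T-\eps}^T\sigma^0(s,X_{T-\eps},m_{T-\eps},\alpha_s)\,dB_s .
\]
By (A2) and \eqref{eq:moments}, $\E|X_T-\tilde X|\leq C\eps$. On $\Gamma$, the second integral is $\cF_{T-\eps}\vee\cH$-measurable. The first one is a martingale in the filtration enlarged by $\cH$, and on $\Gamma$ its bracket is $\cF_{T-\eps}$-measurable. By L\'evy's theorem, on $\Gamma$ the conditional law of $\tilde X$ given $\cF_{T-\eps}\vee\cH$ is Gaussian, with covariance at least $\kappa\eps I$. A translation by $z$ changes such a law by at most $|z|/\sqrt{\kappa\eps}$ in norm. We also have $\|\eta_r(\cdot-x)-\eta_r(\cdot-y)\|\leq C|x-y|/r$. Replacing $X_T$ by $\tilde X$, we obtain
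\[
\E\|m^\Gamma*(\eta_r-\eta_{r/2})\|\leq C\Big(\P(\Gamma)\frac r{\sqrt\eps}+\frac\eps r\Big).
\]
With $\eps=\min(h,r^{4/3})$, the right-hand side is at most $C(\P(\Gamma)r/\sqrt h+r^{1/3})$. Sum this bound over the radii $2^{-j}r$, $j\geq0$. The functions $m^\Gamma*\eta_{2^{-j}r}$ then form a.s.\ a Cauchy sequence in $L^1$. They converge weakly to $m^\Gamma$, and both claims follow.
\end{proof}

\begin{corollary}\label{cor:frozen}
If $\alpha\in\cA^\circ$, then $m_T\in\Pac$ a.s. If $(\xi^k,\alpha^k)\to(\xi,\alpha)$ and all these controls belong to the same $\cA^h$, then $\E\|m^k_T-m_T\|\to0$.
\end{corollary}

\begin{proof}
Take $\Gamma=\Omega$ in Lemma \ref{lem:smooth}. This gives the first claim, and also
\[
\E\|m^k_T-m_T\|\leq C\big(r/\sqrt h+r^{1/3}+r^{-1}\E|X^k_T-X_T|\big).
\]
Let $k\to\infty$ and then $r\to0$.
\end{proof}

A limit in total variation of absolutely continuous laws is absolutely continuous. The next result shows that, given a spare random label, there is no other obstruction to approximation by frozen controls.

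\begin{theorem}\label{thm:freeze}
Let $\alpha\in\cA$ be such that $m_T\in\Pac$ a.s. Suppose there is a $\cG$-measurable uniform variable $U$ that is independent of $(\xi,\alpha,W,B)$. Then there are $\alpha^N\in\cA^\circ$, with the same initial condition $\xi$, such that $d_\cA(\alpha^N,\alpha)\to0$ and $\E\|m^N_T-m_T\|\to0$.
\end{theorem}

\begin{proof}
Fix $a_0\in A$. For large $N$ and $1\leq j\leq N$ put
\[
\ell_j\coloneqq N^{-N-j},\qquad h_j\coloneqq\ell_j^2,\qquad\Gamma_j\coloneqq\{j-1<NU\leq j\}.
\]
On $\Gamma_j$, let $\alpha^N$ equal $\alpha$ up to time $T-h_j$, and $a_0$ afterwards. Then $\alpha^N\in\cA^{h_N}$ and $d_\cA(\alpha^N,\alpha)\leq h_1$. Write $\P_j=\P(\cdot\,|\,\Gamma_j)$, with expectation $\E_j$, and let $n_j$ be the conditional law of $X^N_T$ given $\cH$ under $\P_j$. Since $U$ is independent of $(X,B)$, the measures $\P_j$ and $\P$ agree on $\cH$. Moreover $m^N_T=\frac1N\sum_jn_j$, and under $\P_j$ the conditional law of $X_T$ given $\cH$ is still $m_T$.

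\smallskip
\emph{(i) Group $j$ is displaced by order $\ell_j$.} The flows $m$ and $m^N$ are $\cH$-measurable, and $\xi$ is independent of $U$. Hence the bounds \eqref{eq:moments} hold under $\P_j$ for both $X$ and $X^N$, with a constant independent of $N$ and $j$. The two systems coincide up to $T-h_1$. Consequently
\[
\E_j\big[|X^N_s-X_s|^2+\cW_2(m^N_s,m_s)^2\big]\leq Ch_1,\qquad s\in[T-h_1,T].
\]
On $\Gamma_j$ the two controls agree up to $T-h_j$. We use (A2) on $[T-h_1,T-h_j]$ and linear growth on $[T-h_j,T]$. Since $h_1^2\leq h_N$, this gives
\begin{equation}\label{eq:displ}
\E_j|X^N_T-X_T|^2\leq C(h_1^2+h_j)\leq C\ell_j^2 .
\end{equation}

\emph{(ii) Smoothing and truncation.} Fix $R\geq1$ and put $r_j=\ell_j/R$. Lemma \ref{lem:smooth}, applied to $\alpha^N$, $h_j$ and $\Gamma_j$, gives
\begin{equation}\label{eq:nj}
\E\|n_j-n_j*\eta_{r_j}\|\leq C\big(R^{-1}+N^{1-N/3}\big).
\end{equation}
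Let $p=p_{m_T}$ and
\[
G_j\coloneqq\{|X_T|\leq R,\ p(X_T)\leq R,\ |X^N_T-X_T|\leq R\ell_j\}.
\]
By \eqref{eq:displ}, $\P_j(G_j^c)\leq\delta(R)$, where $\delta(R)$ does not depend on $N,j$ and tends to zero as $R\to\infty$. Define the random function
\[
u_j(x)\coloneqq\E_j\big[\1_{G_j}\big(\eta_{r_j}(x-X^N_T)-\eta_{r_j}(x-X_T)\big)\,\big|\,\cH\big].
\]
Then
\begin{equation}\label{eq:uj}
\E\|(n_j-m_T)*\eta_{r_j}-u_j\|\leq2\delta(R).
\end{equation}

\emph{(iii) Almost orthogonality.} The integrand defining $u_j(x)$ vanishes unless $|x-X_T|\leq2R\ell_j$ and $p(X_T)\leq R$. Given $\cH$, this event has probability at most $CR(R\ell_j)^d$. It follows that
\[
|u_j|\leq C_R,\qquad|\nabla u_j|\leq C_R/\ell_j,
\]
where $C_R$ is deterministic and independent of $N,j$. Also, $u_j$ is supported in the centred ball of radius $3R$. For $i<j$ we therefore have
\[
\Big|\int u_iu_j\,dx\Big|=\Big|\E_j\big[\1_{G_j}\big(u_i*\eta_{r_j}(X^N_T)-u_i*\eta_{r_j}(X_T)\big)\,\big|\,\cH\big]\Big|\leq C_R\frac{\ell_j}{\ell_i}\leq\frac{C_R}N .
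\]
Thus $\int(\frac1N\sum_ju_j)^2dx\leq C_R/N$, and $\|\frac1N\sum_ju_j\|\leq C_RN^{-1/2}$ by the Cauchy--Schwarz inequality.

Together with \eqref{eq:nj} and \eqref{eq:uj}, this yields
\[
\E\|m^N_T-m_T\|\leq C\big(R^{-1}+N^{1-N/3}\big)+2\delta(R)+C_RN^{-1/2}+\E\sup_{r\leq\ell_1}\|p*\eta_r-p\|.
\]
The last term tends to zero as $N\to\infty$, by dominated convergence. We let $N\to\infty$ and then $R\to\infty$.
\end{proof}

\section{Randomised problem}\label{sec:rand}

We recall the construction of \cite[Section 4]{DKP}. The marks available at time $s$ are the elements of $\cA_s\coloneqq L^0(\Omega,\cG_s,\P;A)$, with the metric $\hat\rho(\phi,\phi')=\E\rho(\phi,\phi')$.

\begin{assumption}\label{as:C}
$(\lambda_s)_{s\in[0,T]}$ is a measurable family of measures on $\cA_T$ with uniformly bounded mass, and the topological support of $\lambda_s$ is $\cA_s$.
\end{assumption}

In \cite{DKP} it is also assumed that $\lambda_s\ll\lambda_r$ for $s\leq r$; we shall not use this. On an extension $(\hat\Omega,\hat\cF,\hat\P)$, let $\mu$ be a Poisson random measure on $(0,T]\times\cA_T$ with intensity $\lambda_s(d\phi)\,ds$, independent of $\cG,W,B$. Fix an initial mark $\phi_0\in\cA_t$. For $s\geq t$, let $I_s$ be the latest mark of $\mu$ in $(t,s]$, or $\phi_0$ if there is none, evaluated at $\omega\in\Omega$. A progressive version of $I$ is provided by \cite[Corollary 4.2]{DKP}. The randomised state solves \eqref{eq:state} with $I$ in place of $\alpha$ and with $m_s=\cL(X_s\,|\,\cF^{B,\mu}_s)$.

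Let $\mathcal V$ be the set of $\mathbb F^{B,\mu}$-predictable fields $\nu_s(\phi)$ that are bounded away from $0$ and $\infty$. Each $\nu\in\mathcal V$ defines, by Girsanov's theorem, a measure $\hat\P^\nu\sim\hat\P$ under which $\mu$ has intensity $\nu_s(\phi)\lambda_s(d\phi)\,ds$. The randomised reward $\JR(t,\xi,\phi_0,\nu)$ is \eqref{eq:reward}, computed for the randomised state under $\hat\P^\nu$, and
\[
\VR(t,\xi,\phi_0)\coloneqq\sup_{\nu\in\mathcal V}\JR(t,\xi,\phi_0,\nu).
\]

The following lemma is a version of the argument in \cite[Appendix A.2]{DKP}, which follows \cite{BCFP}. Let $\Pi$ be a Poisson random measure on $(0,T]\times\cA_T\times(0,\infty)$ with intensity $ds\,\lambda_s(d\phi)\,dz$, defined on an auxiliary space $(\Omega',\cF',\P')$. Given $\nu\in\mathcal V$, view $\nu_s$ as a function of $B$ up to time $s$ and of $\mu$ before time $s$. Go through the finitely many atoms $(s,\phi,z)$ of $\Pi$ with $z\leq\sup\nu$ in chronological order. Accept an atom if $z\leq\nu_s(\phi)$, where $\nu_s$ is evaluated at $B$ and at the atoms accepted so far. For $\omega'\in\Omega'$, let $\alpha^{\nu,\omega'}_s$ be the latest mark accepted in $(t,s)$, or $\phi_0$ if there is none.

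\begin{lemma}\label{lem:mix}
Assume (A1)--(A3), (B1) and Assumption \ref{as:C}. For $\P'$-almost every $\omega'$, the control $\alpha^{\nu,\omega'}$ belongs to $\cA^\circ$ and is constant between finitely many deterministic times. Moreover
\[
\JR(t,\xi,\phi_0,\nu)=\int_{\Omega'}J(t,\xi,\alpha^{\nu,\omega'})\,\P'(d\omega').
\]
\end{lemma}

\begin{proof}
For fixed $\omega'$, the candidate atoms $(s_j,\phi_j,z_j)$ are deterministic. Almost surely they satisfy $s_j<T$ and $\phi_j\in\cA_{s_j}$. Acceptance of the $j$th atom is an $\cF^B_{s_j}$-measurable event. This proves the first assertion.

Let $\mu^\nu$ be the point measure of the accepted pairs $(s,\phi)$. For a fixed path of $B$, its compensator is $\nu_s(\phi)\lambda_s(d\phi)\,ds$. The compensator determines the law of a marked point process \cite{Jac}. Hence the law of $(\omega,\mu^\nu)$ under $\P\otimes\P'$ is the law of $(\omega,\mu)$ under $\hat\P^\nu$.

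The density of $\hat\P^\nu$ is a function of $(B,\mu)$. Therefore, under $\hat\P^\nu$, the pair $(B,\mu)$ remains independent of $\cG_T$, and the randomised state solves the same equation with the same conditional laws. Transfer this solution, which is a function of $(\omega,\mu)$, to $\Omega\times\Omega'$. We obtain a solution of \eqref{eq:state} with control $\alpha^\nu$ and with $m_s=\cL(X_s\,|\,B,\mu^\nu)$. This law equals $\cL(X_s\,|\,\cH\vee\cF')$, because $X_s$ is measurable with respect to $\cG_T\vee\sigma(B,\mu^\nu)$ and $\cG_T$ is independent of $\cH\vee\cF'$. For almost every fixed $\omega'$, this process solves \eqref{eq:state} with control $\alpha^{\nu,\omega'}$. Uniqueness and Fubini's theorem give the formula.
\end{proof}

We can now state our first main result. Its proof is given in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:A}, \ref{as:B} and \ref{as:C} hold. For all $t<T$, $\xi\in L^2(\cG_t;\R^d)$ and $\phi_0\in\cA_t$,
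\[
\VR(t,\xi,\phi_0)=V^\circ(t,\xi)=\Vac(t,\xi).
\]
This value depends on $\xi$ only through its law, and not on $\phi_0$, on $(\lambda_s)$ or on the probability space. If in addition $g$ is lower semicontinuous on $\R^d\times(\cP_2,\cW_2)$, then it equals $V(t,\xi)$.
\end{theorem}

\begin{remark}
In \cite[Appendices B and C]{DKP}, the initial value of the minimal solution to the constrained BSDE is identified with $\VR$, by arguments that use only the measurability and growth of the rewards. Under our assumptions, the quantity represented by that BSDE is therefore $\Vac$.
\end{remark}

\begin{example}
Example \ref{ex:var} shows that lower semicontinuity in the law cannot be dropped, nor replaced by upper semicontinuity. We keep its data, with $g=0$, and test two more hypotheses using Lemma \ref{lem:mix}.
\begin{enumerate}[label=(\roman*),nosep]
\item Semicontinuity in the action is needed. For $f=\1\{a=s\}$ we have $V=1$ and $\VR=0$.
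\item Ellipticity of $\sigma^0$ cannot replace (A4). Let $dX_s=\alpha_s\,ds+dB_s$ and
\[
f(s,m)=(m\otimes m)\{(x,y):x-y=2+s^2\},
\]
which is Lipschitz in total variation. The control $\alpha_s=s\xi$ gives $V\geq1/4$. Under a step control, the difference of two conditionally independent copies of $X$ is piecewise affine in $s$. Hence $\VR=0$.
\end{enumerate}
\end{example}

\section{The gap between the two values}\label{sec:gap}

By Theorem \ref{thm:main}, a gap requires a control whose terminal conditional law has a singular part with positive probability. Our second main result says when such a control exists.

\begin{theorem}\label{thm:gap}
Let Assumptions \ref{as:A} and \ref{as:C} hold.
\begin{enumerate}[label=(\roman*),nosep]
\item Suppose that $\sigma\sigma^\top$ and $\sigma^0$ do not depend on the action for times in a neighbourhood of $T$. Then $\VR=V$ for all $t<T$, all $\xi$ and all rewards satisfying Assumption \ref{as:B}.
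\item Suppose that $(\sigma\sigma^\top,\sigma^0)(T,x_0,m_0,\cdot)$ is not constant on $A$ for some $(x_0,m_0)$. Then there are $t<T$, $\xi$ and a bounded terminal reward $g(m)$, Lipschitz in total variation, such that for $f=0$ we have $\VR=0<V$, for every $(\lambda_s)$ and $\phi_0$.
\item If $(\sigma\sigma^\top+\sigma^0\sigma^{0\top})(T,x_0,m_0,\cdot)$ is not constant, then the conclusion $\VR=0<V$ in (ii) also holds with $g(x)$ the indicator of a Lebesgue-null Borel set.
\end{enumerate}
In particular, if $\sigma$ and $\sigma^0$ do not depend on time, the condition in (i) is necessary and sufficient.
\end{theorem}

\begin{proof}
In case (i), Lemma \ref{lem:smooth} applies to every control, with $\Gamma=\Omega$ and small $h$. Hence $\Vac=V$, and we conclude by Theorem \ref{thm:main}.

For (ii), it suffices to find $t,\xi,\alpha$ with $\P(m_T\notin\Pac)>0$. Indeed, we may then take $g(m)=1-\int p_m\,dx$, the mass of the singular part, for which $\Vac=0<V$. For (iii), it suffices that the unconditional law of $X_T$ is not absolutely continuous, since we may then take the indicator of a null set charged by this law. We prove both by testing against oscillating functions.

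\smallskip
\emph{Step 1: the data.} For $v\in\R^d$, $a\in A$ and $z\in\R^{d_0}$ put
\[
c_a(x,m,z)\coloneqq\exp\big(-\tfrac12|\sigma^\top(T,x,m,a)v|^2+\mathrm i\,v\cdot\sigma^0(T,x,m,a)z\big).
\]
In case (ii) there are $v\neq0$ and $a^1,a^2\in A$ for which $c_{a^1}(x_0,m_0,\cdot)\neq c_{a^2}(x_0,m_0,\cdot)$. Let $\chi$ be the complex conjugate of the difference of these two functions. With $Z$ a standard Gaussian vector, set
\[
\Delta_a(x,m)\coloneqq\E[\chi(Z)c_a(x,m,Z)],\qquad\zeta\coloneqq\big(\operatorname{Re}(\Delta_{a^1}-\Delta_{a^2})\big)_+ .
\]
These functions of $(x,m)$ are bounded and continuous, and $\zeta(x_0,m_0)>0$. In case (iii) we can achieve the same with $\chi\equiv1$, because $\E c_a(x,m,Z)=\exp(-\frac12v\cdot(\sigma\sigma^\top+\sigma^0\sigma^{0\top})(T,x,m,a)v)$.

Let $\xi$ be $\cG$-measurable with law $m_1=(1-\eps)m_0+\eps\delta_{x_0}$, where $\eps>0$ is so small that $\zeta(x_0,m_1)>0$. Then $\E\zeta(\xi,m_1)^2>0$. By \eqref{eq:moments}, we can fix $t$ so close to $T$ that $\E\zeta(X_T,m_T)^2>0$ for every control.

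\smallskip
\emph{Step 2: the control.} For large $k$ put $\ell_k=1/k!$ and $t_k=T-\ell_k^2$. Define the control recursively. On $(t_k,t_{k+1}]$ it equals
\[
a_k\coloneqq\begin{cases}a^1&\text{if }\cos\Theta_k>0,\\ a^2&\text{otherwise,}\end{cases}\qquad\text{where }\Theta_k\coloneqq v\cdot X_{t_k}/\ell_k .
\]
At all other times it equals $a^1$.

We claim that $(\Theta_k\bmod2\pi,X_{t_k},m_{t_k})$ converges in law to $(\Theta,X_T,m_T)$, with $\Theta$ uniform and independent of $(X_T,m_T)$. Fix $K>0$ and put $s_k=t_k-K\ell_k^2$. For large $k$ we have $s_k\geq t_{k-1}$, so the action on $(s_k,t_k]$ is $a_{k-1}$, which is $\cF_{s_k}$-measurable. Freeze the coefficients at $(T,X_{s_k},m_{s_k},a_{k-1})$. By (A1) and dominated convergence, $\Theta_k$ differs by a term tending to zero in probability from a variable which, given $\cF_{s_k}$, is Gaussian with variance at least $\kappa K|v|^2$. Also $(X_{s_k},m_{s_k})$ and $(X_{t_k},m_{t_k})$ both converge to $(X_T,m_T)$. Hence, for bounded continuous $\psi$ and every integer $q\neq0$,
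\[
\limsup_k\big|\E[\psi(X_{t_k},m_{t_k})e^{\mathrm iq\Theta_k}]\big|\leq\sup|\psi|\,e^{-\kappa K|v|^2/2}.
\]
Letting $K\to\infty$ proves the claim.

\smallskip
\emph{Step 3: the Fourier transform does not vanish.} Let $Z_k=(B_T-B_{t_k})/\ell_k$ and
\[
\mathcal I_k\coloneqq\E\big[\zeta(X_T,m_T)\,\chi(Z_k)\,e^{\mathrm iv\cdot X_T/\ell_k}\big].
\]
Since $\ell_{k+1}/\ell_k\to0$, the interval $(t_{k+1},T]$ contributes a vanishing amount to $(X_T-X_{t_k})/\ell_k$. Freezing the coefficients again, we get
\[
\frac{X_T-X_{t_k}}{\ell_k}-\sigma(T,X_{t_k},m_{t_k},a_k)\frac{W_T-W_{t_k}}{\ell_k}-\sigma^0(T,X_{t_k},m_{t_k},a_k)Z_k\to0
\]
in probability. We replace $\zeta(X_T,m_T)$ by $\zeta(X_{t_k},m_{t_k})$, condition on $\cF_{t_k}$ and use Step 2. This gives
\[
\mathcal I_k=\E\big[e^{\mathrm i\Theta_k}(\zeta\Delta_{a_k})(X_{t_k},m_{t_k})\big]+o(1)\longrightarrow\frac1\pi\E\big[\big(\zeta\,(\Delta_{a^1}-\Delta_{a^2})\big)(X_T,m_T)\big],
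\]
because $\E[e^{\mathrm i\Theta};\cos\Theta>0]=1/\pi=-\E[e^{\mathrm i\Theta};\cos\Theta\leq0]$. The real part of the limit is $\pi^{-1}\E\zeta(X_T,m_T)^2>0$.

Suppose that $m_T\in\Pac$ a.s. Then $\int\zeta(x,m_T)e^{\mathrm iv\cdot x/\ell_k}\,m_T(dx)\to0$ a.s., by the Riemann--Lebesgue lemma. As $\chi(Z_k)$ is bounded and $\cH$-measurable, this forces $\mathcal I_k\to0$, a contradiction. In case (iii), $\mathcal I_k$ is the Fourier transform at $v/\ell_k$ of the measure $\E[\zeta(X_T,m_T);X_T\in\cdot\,]$. Hence this measure, and with it the law of $X_T$, is not absolutely continuous.
\end{proof}

\begin{remark}
For $dX_s=dW_s+\alpha_s\,dB_s$ with actions $\pm1$, the process $(X-\xi)/\sqrt2$ is a Brownian motion under every control. Part (ii) still applies. Thus the unconditional law is the same for all controls, but the conditional law can have a singular part.
\end{remark}

\appendix

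\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Lemma \ref{lem:mix} and Corollary \ref{cor:frozen} give $\VR\leq V^\circ\leq\Vac$. After two preliminary lemmas, we prove the two reverse inequalities.

\subsection{Semicontinuity and law invariance}

\begin{lemma}\label{lem:lsc}
Let $(\xi^k,\alpha^k)\to(\xi,\alpha)$. Suppose that one of the following holds:
\begin{enumerate}[label=(\alph*),nosep]
\item $m^k_T,m_T\in\Pac$ a.s., and $\E\|m^k_T-m_T\|\to0$;
\item $g$ is lower semicontinuous on $\R^d\times(\cP_2,\cW_2)$.
\end{enumerate}
Then $\liminf_kJ(t,\xi^k,\alpha^k)\geq J(t,\xi,\alpha)$. In particular, $J(t,\cdot,\cdot)$ is lower semicontinuous on $L^2(\cG_t;\R^d)\times\cA^h$ for each $h$.
\end{lemma}

\begin{proof}
We treat the running reward first. Let $Q$ be the normalised measure $ds\otimes\P$ on $[t,T]\times\Omega$. Put $Y^k=(s,B,X^k_s)$ and $Y=(s,B,X_s)$. Then $Y^k\to Y$ in $Q$-probability, and by Theorem \ref{thm:tv} the laws of $Y^k$ converge to that of $Y$ in total variation. It follows that
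\begin{equation}\label{eq:lusin}
\Psi(Y^k)\to\Psi(Y)\quad\text{in probability, for every real Borel function }\Psi .
\end{equation}
Indeed, by Lusin's theorem $\Psi$ is continuous on a compact set that contains $Y$, and hence $Y^k$ for large $k$, with probability close to one.

View $p^k=p_{m^k_s}(x)$ and $p=p_{m_s}(x)$ as Borel functions of $(s,B,x)$. By Theorem \ref{thm:tv}, $p^k\to p$ in $L^1(ds\otimes\P\otimes dx)$. The law of $Y$ is absolutely continuous with respect to this measure, so $(p^k-p)(Y)\to0$ in probability. Convergence of the laws in total variation then gives $(p^k-p)(Y^k)\to0$. With \eqref{eq:lusin}, we obtain $p^k(Y^k)\to p(Y)$. Hence, using also \eqref{eq:stab},
\[
z^k\coloneqq(m^k_s,p^k(Y^k),\alpha^k_s)\to z\coloneqq(m_s,p(Y),\alpha_s)
\]
in probability, in the Polish space $\Pac\times[0,\infty)\times A$.

We now use the Kunugui--Novikov theorem \cite[Theorem 28.7]{Kec}: a Borel subset of a product of two Polish spaces, whose sections in the second factor are open, is a countable union of sets $D\times O$ with $D$ Borel and $O$ open. By (B2) it applies to $\{\tilde f>c\}$ for each rational $c$, the first factor being $[0,T]\times\R^d$. This produces countably many sets $D$. By \eqref{eq:lusin}, every subsequence has a further subsequence along which, $Q$-almost surely, $z^k\to z$ and $\1_D(s,X^k_s)\to\1_D(s,X_s)$ for all these $D$. Along it,
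\[
\liminf_k\tilde f(s,X^k_s,z^k)\geq\tilde f(s,X_s,z)\qquad Q\text{-a.s.}
\]
The running rewards are uniformly integrable by (B1) and \eqref{eq:moments}, so Fatou's lemma applies.

In case (a), the same argument with $s=T$ and $Q=\P$ treats the terminal reward. In case (b), it is enough to use \eqref{eq:stab} and Fatou's lemma. The last assertion follows from (a) and Corollary \ref{cor:frozen}.
\end{proof}

Call a control \emph{simple} if there is a grid $t=t_0<\dots<t_n=T$ such that, on each $(t_i,t_{i+1}]$, the control is a function of finitely many indicators of events. Each of these events is required to belong to $\cG_t$, to $\sigma(W_r-W_t:t\leq r\leq t_i)$ or to $\cF^B_{t_i}$. These three $\sigma$-algebras generate $\cF_{t_i}$, and $A$ is separable. By the monotone class theorem, simple controls are therefore dense in $\cA$, and those that belong to $\cA^h$ are dense in $\cA^h$. By Lemma \ref{lem:lsc}, $V^\circ$ is the supremum of $J$ over simple controls.

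\begin{lemma}\label{lem:law}
$V^\circ(t,\xi)$ depends only on $t$ and on the law of $\xi$, and not on $(\Omega,\cF,\P,\cG,W,B)$.
\end{lemma}

\begin{proof}
We argue as for continuous rewards in \cite{CGKPR}, taking care that only lower semicontinuity is used. Consider a second setting as in Section \ref{sec:setting}, marked by tildes, with $\tilde\xi$ distributed as $\xi$. A simple control in the first setting has the form $\alpha=\mathsf a(L,W_{\cdot\vee t}-W_t,B)$, where $L$ is $\cG_t$-measurable and takes finitely many values.

Partition $\R^d$ into cubes $D$ of side $1/k$. Both $\cG_t$ and $\tilde\cG_t$ are atomless. We can therefore first choose a $\tilde\cG_t$-measurable $\tilde L$ with $\tilde\P(\tilde\xi\in D,\tilde L=l)=\P(\xi\in D,L=l)$ for all $D,l$. We can then choose a $\cG_t$-measurable $\xi^k$ whose law on $\{\xi\in D,L=l\}$ is the law of $\tilde\xi$ on $\{\tilde\xi\in D,\tilde L=l\}$. Thus $(\xi^k,L)$ is distributed as $(\tilde\xi,\tilde L)$, and $|\xi^k-\xi|\leq\sqrt d/k$.

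By uniqueness in law for \eqref{eq:state}, $J(t,\xi^k,\alpha)$ is the reward of a simple control in the second setting, started from $\tilde\xi$. Hence $J(t,\xi^k,\alpha)\leq\tilde V^\circ(t,\tilde\xi)$. Letting $k\to\infty$ and using Lemma \ref{lem:lsc}, we obtain $V^\circ(t,\xi)\leq\tilde V^\circ(t,\tilde\xi)$. The reverse inequality follows by symmetry.
\end{proof}

\subsection{Proof of $\Vac\leq V^\circ$}

Let $\alpha$ be a control with $m_T\in\Pac$ a.s. Enlarge $\cG$ by an independent uniform variable. This does not change $J(t,\xi,\alpha)$, and by Lemma \ref{lem:law} it does not change $V^\circ$. Take the controls $\alpha^N\in\cA^\circ$ of Theorem \ref{thm:freeze}. By Corollary \ref{cor:frozen} and Lemma \ref{lem:lsc}(a),
\[
J(t,\xi,\alpha)\leq\liminf_NJ(t,\xi,\alpha^N)\leq V^\circ(t,\xi).
\]

\subsection{Proof of $V^\circ\leq\VR$}

Let $\alpha$ be simple, and let $h$ be the length of the last step of its grid. Fixing the path of $B$, we view $\alpha_s$ as an element $\hat\alpha_s$ of $\cA_T$. On $(t_i,t_{i+1}]$, $\hat\alpha$ equals an $\cF^B_{t_i}$-measurable variable with finitely many values in $\cA_{t_i}$. For $\delta>0$ and $k\geq1$, define $\nu^k\in\mathcal V$ by
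\[
\nu^k_s(\phi)\coloneqq\frac1k+k\,\1\{t<s\leq T-h/2\}\,\1\{\hat\rho(\phi,\hat\alpha_s)<\delta\}.
\]
Let $\Omega'_k$ be the event that $\Pi$ has no atom with $z\leq1/k$. Then $\P'(\Omega'_k)\to1$. On $\Omega'_k$ no atom is accepted after $T-h/2$, so that $\alpha^{\nu^k,\omega'}\in\cA^{h/2}$.

Let $s\in(t_i,t_{i+1}]$. On $\Omega'_k$, if some atom is accepted in $(t_i,s)$, then the mark in force at time $s$ is within $\delta$ of $\hat\alpha_s$. Given $B$, the probability that no atom is accepted in $(t_i,s)$ is at most
\[
\exp\Big(-k\int_{t_i}^{s\wedge(T-h/2)}\lambda_r\{\phi:\hat\rho(\phi,\hat\alpha_s)<\delta\}\,dr\Big).
\]
This tends to zero, because $\hat\alpha_s\in\cA_{t_i}$ belongs to the support of $\lambda_r$ for $r\geq t_i$. Since $\cG_T$ and $B$ are independent, Fubini's theorem gives
\[
\limsup_k\int_{\Omega'}d_\cA(\alpha^{\nu^k,\omega'},\alpha)\,\P'(d\omega')\leq\delta T .
\]
Letting $\delta$ tend to zero slowly with $k$, we may assume that $d_\cA(\alpha^{\nu^k,\omega'},\alpha)\to0$ in $\P'$-probability. The function $J(t,\xi,\cdot)$ is bounded, and lower semicontinuous on $\cA^{h/2}$. Lemma \ref{lem:mix} therefore yields $\liminf_k\JR(t,\xi,\phi_0,\nu^k)\geq J(t,\xi,\alpha)$. Hence $V^\circ\leq\VR$.

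The three values are thus equal, and the invariance statement follows from Lemma \ref{lem:law}. Finally, suppose that $g$ is lower semicontinuous. Since simple controls are dense in $\cA$, Lemma \ref{lem:lsc}(b) gives $V=V^\circ$. \qed

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

In this appendix we write $\cF_s=\cK\vee\cF^{W,B}_s$ and $\cH=\cK\vee\cF^B_1$. Let $q_s$ be the density of $\cN(0,sI)$, and $\gamma=\cN(0,I)$. The left-hand side of the estimate is at most $2$, so we may assume $0<\eps\leq1$.

We use the theorems of Brenier and McCann \cite[Theorems 2.12 and 4.8]{Vil}. For $m\in\Pac$, there is a unique coupling of $m$ and $\gamma$ that maximises $\int x\cdot z$. It is induced by the gradient of a convex function $\varphi$, and
\begin{equation}\label{eq:MA}
p_m(x)=q_1(\nabla\varphi(x))\det D^2\varphi(x)\qquad m\text{-a.e.}
\end{equation}
Here $D^2\varphi$ is the density of the absolutely continuous part of the distributional Hessian. Being unique, the optimal coupling depends continuously on $m$, so $\nabla\varphi(x)$ can be chosen jointly Borel in $(m,x)$.

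For $\zeta\in L^2(\P;\R^d)$, let $\Phi(\zeta)$ be the expectation of the maximum of $\int x\cdot z$ over all couplings of $\cL(\zeta\,|\,\cH)$ and $\gamma$. Then $\Phi\geq0$, $\Phi(0)=0$ and $|\Phi(\zeta)-\Phi(\zeta')|\leq\sqrt d\,\|\zeta-\zeta'\|_2$. Suppose that $\cL(\zeta\,|\,\cH)$ has a density, with Brenier map $\nabla\varphi$, and put $Z=\nabla\varphi(\zeta)$. Then $\cL(Z\,|\,\cH)=\gamma$ and $\Phi(\zeta)=\E[\zeta\cdot Z]$. Using $(\zeta',Z)$ as a coupling, we find
\begin{equation}\label{eq:subgrad}
\Phi(\zeta')\geq\Phi(\zeta)+\E[(\zeta'-\zeta)\cdot Z]\qquad\text{for all }\zeta'\in L^2(\P;\R^d).
\end{equation}

\smallskip
\emph{(i) A splitting scheme.} Suppose first that the coefficients are elementary. That is, on the intervals $(s_i,s_{i+1}]$ of a uniform grid with mesh $h$, they equal $\cF_{s_i}$-measurable variables $\beta_i,\varsigma_i,\varsigma^0_i$ with finitely many values, and $S_i\coloneqq\varsigma_i\varsigma_i^\top$ is invertible. We apply the drift and the common noise first, and then add the idiosyncratic noise gradually. Put
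\[
\tilde Y_i\coloneqq Y_{s_i}+h\beta_i+\varsigma^0_i(B_{s_{i+1}}-B_{s_i}),\qquad\Xi_i\coloneqq h^{-1/2}(W_{s_{i+1}}-W_{s_i}),
\]
and, for $s=s_i+u^2\in(s_i,s_{i+1}]$,
\[
\bar Y_s\coloneqq\tilde Y_i+u\,\varsigma_i\Xi_i,\qquad\bar W_s\coloneqq W_{s_i}+u\,\Xi_i,\qquad S_s\coloneqq S_i .
\]
Then $\bar Y$ agrees with $Y$ at the grid points. Given $\cH$, the variable $\Sigma\bar W_s$ has law $\cN(0,sI)$. By orthogonality of the martingale increments,
\begin{equation}\label{eq:close}
\|\bar Y_s-\Sigma\bar W_s\|_2\leq2\eps .
\end{equation}
Given $\cF_{s_i}\vee\cH$, the variable $\bar Y_s$ has law $\cN(\tilde Y_i,u^2S_i)$. Hence $\cL(\bar Y_s\,|\,\cH)$ has an everywhere positive density $\bar p_s$. Its Brenier potential $\varphi_s$ is thus finite on $\R^d$. Put $Z_s=\nabla\varphi_s(\bar Y_s)$.

\smallskip
\emph{(ii) The common noise does not decrease $\Phi$.} For $i\geq1$, the law $\cL(Y_{s_i}\,|\,\cH)$ is $\cK\vee\cF^B_{s_i}$-measurable. So $Z_{s_i}$ is $\cF_{s_i}$-measurable, and it is orthogonal to $\varsigma^0_i(B_{s_{i+1}}-B_{s_i})$. By \eqref{eq:subgrad},
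\begin{equation}\label{eq:common}
\Phi(\tilde Y_i)\geq\Phi(Y_{s_i})-h\sqrt d\,\|\beta_i\|_2 .
\end{equation}
This also holds for $i=0$, since $\Phi\geq0=\Phi(Y_0)$.

\smallskip
\emph{(iii) The idiosyncratic noise increases $\Phi$.} The function $\psi(u)=\Phi(\tilde Y_i+u\varsigma_i\Xi_i)$ is Lipschitz on $[0,\sqrt h]$. By \eqref{eq:subgrad}, $\psi'(u)=\E[Z_s\cdot\varsigma_i\Xi_i]$ for almost every $u$, where $s=s_i+u^2$.

Condition on $\cF_{s_i}\vee\cH$, and let $\mathsf q$ be the density of $\cN(\tilde Y_i,u^2S_i)$. Then $(x-\tilde Y_i)\mathsf q=-u^2S_i\nabla\mathsf q$. Also $\nabla\varphi_s\in L^2(\mathsf q\,dx)$ a.s., because $\E|Z_s|^2=d$. This allows us to integrate by parts, using smooth cut-off functions and Fatou's lemma. The singular part of the Hessian of $\varphi_s$ is non-negative, so
\begin{align*}
\E[Z_s\cdot\varsigma_i\Xi_i\,|\,\cF_{s_i}\vee\cH]&=-u\int\nabla\varphi_s\cdot S_i\nabla\mathsf q\,dx\geq u\int\operatorname{tr}(S_iD^2\varphi_s)\,\mathsf q\,dx\\
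&\geq ud\int(\det S_i\,\det D^2\varphi_s)^{1/d}\,\mathsf q\,dx .
\end{align*}
The last step is the arithmetic--geometric mean inequality. We insert \eqref{eq:MA} and integrate in $u$, noting that $u\,du=ds/2$. Then we add \eqref{eq:common} and sum over $i$. With \eqref{eq:close}, this gives
\begin{equation}\label{eq:master}
\frac d2\int_0^1\E\Big[\Big(\det S_s\,\frac{\bar p_s(\bar Y_s)}{q_1(Z_s)}\Big)^{1/d}\Big]ds\leq\Phi(Y_1)+\sqrt d\,\eps\leq d(1+3\eps).
\end{equation}
For $Y=\Sigma W$ both sides equal $d$. It remains to exploit this near equality.

\smallskip
\emph{(iv) Near equality.} Let $\bar\E$ denote expectation under the probability measure $\frac{ds}{2\sqrt s}\otimes\P$ on $(0,1]\times\Omega$. Define
\[
r\coloneqq\frac{\bar p_s(\bar Y_s)}{q_s(\bar Y_s)},\qquad\vartheta\coloneqq\det S_s\,\exp\Big(\frac{|Z_s|^2}2-\frac{|\bar Y_s|^2}{2s}\Big),\qquad w\coloneqq\min(1,\vartheta)^{1/(d+1)} .
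\]
Then \eqref{eq:master} reads $\bar\E(\vartheta r)^{1/d}\leq1+3\eps$. Moreover $\bar\E[1/r]=1$, since $q_s$ is a probability density.

We show that $w$ is close to one. Put $D=|\bar Y_s/\sqrt s-Z_s|$. The coupling $(\bar Y_s/\sqrt s,Z_s)$ is optimal given $\cH$, so \eqref{eq:close} gives $\|D\|_2\leq2\eps/\sqrt s$. The singular values of $\varsigma_s$ are at least $1-|\varsigma_s-\Sigma|$, whence $(1-\det S_s)_+\leq2d|\varsigma_s-\Sigma|$. The exponent in $\vartheta$ is at least $-D|Z_s|-D^2/2$. Consequently
\[
1-w\leq1-\min(1,\vartheta)\leq2d|\varsigma_s-\Sigma|+D(|Z_s|+1).
\]
We use this for $s>\eps$, and $1-w\leq1$ for $s\leq\eps$. The result is
\begin{equation}\label{eq:w}
\bar\E[1-w]\leq\sqrt\eps+d\sqrt\eps+2(\sqrt d+1)\sqrt\eps\leq6d\sqrt\eps .
\end{equation}

Now put $y=wr$ and
\[
\Lambda\coloneqq d\,(w^{d+1}r)^{1/d}+\frac1r-(d+1)w=w\Big(d\,y^{1/d}+\frac1y-d-1\Big).
\]
We have $d(y^{1/d}-1)\geq\log y$ and $\log y+1/y-1\geq\frac12(1-1/y)_+^2$. As $0<w\leq1$, it follows that $\Lambda\geq\frac12(w-1/r)_+^2$. On the other hand, $w^{d+1}\leq\vartheta$, so that
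\[
\bar\E\Lambda\leq3d\eps+(d+1)\bar\E[1-w]\leq C_d\sqrt\eps .
\]
Finally, $\E\|\bar p_s-q_s\|=2\E(1-1/r)_+$, and $(1-1/r)_+\leq1-w+\sqrt{2\Lambda}$. Since $ds\leq2\cdot\frac{ds}{2\sqrt s}$ on $(0,1]$, we conclude from \eqref{eq:w} that
\begin{equation}\label{eq:elem}
\int_0^1\E\|\bar p_s-q_s\|\,ds\leq C_d\,\eps^{1/4}.
\end{equation}

\smallskip
\emph{(v) General coefficients.} Approximate the coefficients in $L^2(ds\otimes\P)$ by elementary ones, on grids whose mesh tends to zero. This is possible because $d_1\geq d$, so that the matrices of rank $d$ are dense. The approximations eventually satisfy the hypothesis with $2\eps$ in place of $\eps$. For each $s$, the corresponding variables $\bar Y_s$ converge to $Y_s$ in $L^2$. Hence their conditional laws given $\cH$ converge in probability for $\cW_2$. The total variation distance is lower semicontinuous for this convergence, and the lemma follows from \eqref{eq:elem} and Fatou's lemma. \qed

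\begin{thebibliography}{99}\small

\bibitem{AJK} A. Alfonsi, B. Jourdain and A. Kohatsu-Higa. Optimal transport bounds between the time-marginals of a multidimensional diffusion and its Euler scheme. \emph{Electron. J. Probab.} 20, 2015.

\bibitem{BCPo} V. Bally, L. Caramellino and G. Poly. Regularization lemmas and convergence in total variation. \emph{Electron. J. Probab.} 25, 2020.

\bibitem{BCFP} E. Bandini, A. Cosso, M. Fuhrman and H. Pham. Backward SDEs for optimal control of partially observed path-dependent stochastic systems: a control randomization approach. \emph{Ann. Appl. Probab.} 28, 2018.

\bibitem{BCP} E. Bayraktar, A. Cosso and H. Pham. Randomized dynamic programming principle and Feynman--Kac representation for optimal control of McKean--Vlasov dynamics. \emph{Trans. Amer. Math. Soc.} 370, 2018.

\bibitem{Bou} B. Bouchard. A stochastic target formulation for optimal switching problems in finite horizon. \emph{Stochastics} 81, 2009.

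\bibitem{CGKPR} A. Cosso, F. Gozzi, I. Kharroubi, H. Pham and M. Rosestolato. Optimal control of path-dependent McKean--Vlasov SDEs in infinite dimension. \emph{Ann. Appl. Probab.} 33, 2023.

\bibitem{DR} A. Debussche and M. Romito. Existence of densities for the 3D Navier--Stokes equations driven by Gaussian noise. \emph{Probab. Theory Related Fields} 158, 2014.

\bibitem{DKP} R. Denkert, I. Kharroubi and H. Pham. A randomisation method for mean-field control problems with common noise. arXiv:2412.20782, version of December 2024.

\bibitem{FK} E. B. Fabes and C. E. Kenig. Examples of singular parabolic measures and singular transition probability densities. \emph{Duke Math. J.} 48, 1981.

\bibitem{FoP} N. Fournier and J. Printems. Absolute continuity for some one-dimensional processes. \emph{Bernoulli} 16, 2010.

\bibitem{Fuh} M. Fuhrman. The randomization method in stochastic optimal control. arXiv:2502.06356, 2025.

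\bibitem{FP} M. Fuhrman and H. Pham. Randomized and backward SDE representation for optimal control of non-Markovian SDEs. \emph{Ann. Appl. Probab.} 25, 2015.

\bibitem{HSS} W. R. P. Hammersley, D. \v Si\v ska and \L. Szpruch. Weak existence and uniqueness for McKean--Vlasov SDEs with common noise. \emph{Ann. Probab.} 49, 2021.

\bibitem{Jac} J. Jacod. Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Z. Wahrsch. Verw. Gebiete} 31, 1975.

\bibitem{Kec} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{KP} I. Kharroubi and H. Pham. Feynman--Kac representation for Hamilton--Jacobi--Bellman IPDE. \emph{Ann. Probab.} 43, 2015.

\bibitem{Kry} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{KryF} N. V. Krylov. Filtering equations for partially observable diffusion processes with Lipschitz continuous coefficients. arXiv:0908.1935, 2009.

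\bibitem{Ser} D. Serre. Divergence-free positive symmetric tensors and fluid dynamics. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 35, 2018.

\bibitem{Vil} C. Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\end{thebibliography}

\end{document}
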